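\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\gph}{{\rm gph}\,}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Optimal linear convergence rates of the Douglas-Rachford and Davis-Yin splitting methods under metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Pan proved that the Douglas-Rachford and Davis-Yin splitting methods converge linearly when one of the two resolvent operators is $L$-Lipschitz continuous and the composite operator is metrically subregular with constant $\kappa$. We determine the optimal rates under these hypotheses. If $\kappa L\ge2$, the worst-case rate of the Douglas-Rachford method, for every stepsize $\gamma$ and relaxation $\lambda$, is exactly $\sqrt{1-\lambda(2-\lambda)\sin^2\theta}$, where $\theta=\arctan(\gamma L+\gamma/\kappa)-\arctan(\gamma L)$. The solution need not be unique, and in several cases the condition on $\kappa L$ can be dropped. For the Davis-Yin method we obtain a rate that is optimal to leading order as $\kappa\to\infty$. We also replace Lipschitz continuity by a calmness condition that allows both operators to be set-valued. For problems with unique multipliers, this condition together with metric subregularity is necessary and sufficient for linear convergence.
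\end{abstract}

\section{Introduction}

Let $\mathbb{Z}$ be a Euclidean space, let $\A,\B\!:\mathbb{Z}\rightrightarrows\mathbb{Z}$ be maximal monotone, and let $\C\!:\mathbb{Z}\to\mathbb{Z}$ be $\vartheta$-cocoercive, that is, $\ip{\C u-\C v}{u-v}\ge\vartheta\|\C u-\C v\|^2$ for all $u,v$. This paper concerns the problem
\begin{equation}\label{prob}
0\in\F z,\qquad \F:=\A+\B+\C,
\end{equation}
whose solution set $\Gamma:=\F^{-1}(0)$ is assumed to be nonempty. Monotone variational inequalities have this form. So do the primal-dual optimality conditions of a convex problem $\min f(x)+g(\mathcal{D}x)+h(x)$ with $h$ smooth. There the coupling operator $(x,y)\mapsto(\mathcal{D}^*y,-\mathcal{D}x)$ is Lipschitz continuous but skew, and strong monotonicity is usually absent.

Write $\J_{\gamma\A}=(\I+\gamma\A)^{-1}$. The Davis-Yin method \cite{DY17} for \eqref{prob} is the iteration
\begin{equation}\label{DY}
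z^k=\J_{\gamma\B}x^k,\qquad y^k=\J_{\gamma\A}(2z^k-x^k-\gamma\C z^k),\qquad x^{k+1}=x^k+\lambda_k(y^k-z^k).
\end{equation}
It reduces to the generalized Douglas-Rachford splitting (DRS) algorithm \cite{LM79,EB92} when $\C=0$, to the forward-backward algorithm when $\B=0$, and to the generalized proximal point algorithm (PPA) when both vanish. Shen and Pan \cite[Theorems 3.3 and 3.5]{SP15} proved that \eqref{DY} converges linearly for $\gamma<2\vartheta$ if one of $\A,\B$ is Lipschitz continuous and $\F$ is metrically subregular at the limit. They did not address the sharpness of their rates. They also asked whether, under the Lipschitz assumption, subregularity of the Douglas-Rachford splitting operator is a weaker condition than subregularity of $\F$.

Later work on sharp rates falls into three groups. For the generalized PPA, Tao and Yuan \cite{TY18} and Gu and Yang \cite{GY19} found the optimal factor when $\F^{-1}$ is Lipschitz continuous at $0$. For splitting methods, rates have been computed and often shown to be tight when one of the summands is strongly monotone \cite{G17,MV19,RTBG20,LYR22}. Finally, an error bound for the fixed-point residual is known to be sufficient, and essentially necessary, for linear convergence \cite{LFP16,LTT20,PVZ21,AZ25}. The constant in that bound depends on $\gamma$ and on the splitting, and the available estimates of it are not claimed to be sharp. To our knowledge, the optimal rate under the hypotheses of \cite{SP15} was not known.

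Our main contribution is to find this rate. For a Lipschitz constant $L\ge0$ (denoted by $1/\beta$ in \cite{SP15}) and a subregularity constant $\kappa>0$, put
\begin{equation}\label{H}
\theta:=\arctan\Big(\gamma L+\frac{\gamma}{\kappa}\Big)-\arctan(\gamma L),\qquad H:=\frac1{\sin\theta},\qquad \rho(\lambda):=\sqrt{1-\frac{\lambda(2-\lambda)}{H^2}} .
\end{equation}
Theorem \ref{thm-DRS} shows that $\rho(\lambda)$ is exactly the worst-case rate of the DRS algorithm whenever $H\ge5$, which holds for all $\gamma$ if $\kappa L\ge2$. If $\B$ is the Lipschitz operator and $\lambda\ge1$, no restriction is needed. In particular, the classical method ($\lambda=1$) then has the exact rate $\cos\theta$. Theorem \ref{thm-DY} gives the worst-case rate of the Davis-Yin method to leading order, for all $\gamma<4\vartheta$. Theorem \ref{thm-iff} removes the Lipschitz assumption, proves a converse, and answers the question of Shen and Pan.

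The exact rate rests on two steps. The first is a sharp error bound for the \emph{reflected} point $x^k+2(y^k-z^k)$, rather than for $x^k$. The second is a Lyapunov function that converts this bound into a rate without loss, even though different iterates have different nearest solutions.

\section{Preliminaries}

We write $\Pi_D$ for the projection onto a closed convex set $D$.

\begin{definition}
An operator $\F$ is metrically subregular at $(z^*,0)\in\gph\F$ with constant $\kappa>0$ if $\dist(u,\F^{-1}(0))\le\kappa\,\dist(0,\F u)$ for all $u$ near $z^*$.
\end{definition}

Throughout the paper $0<\gamma<4\vartheta$, $\ell:=\gamma/\vartheta$ and $\delta:=2-\ell/2$. If $\C=0$, we take $\ell=0$ and omit all terms containing $\ell^{-1}$. The iteration \eqref{DY} reads $x^{k+1}=x^k-\lambda_k\R x^k$, where $\R x^k=z^k-y^k$. Set
\[
\Omega:=\R^{-1}(0),\qquad d(x):=\dist(x,\Omega).
\]
Replacing $(\A,\B,\C)$ by $(\gamma\A,\gamma\B,\gamma\C)$ and $(L,\kappa,\vartheta)$ by $(\gamma L,\kappa/\gamma,\vartheta/\gamma)$ changes neither the iterates nor $\ell$ and $H$. Hence \emph{all proofs are written for $\gamma=1$}. With $M:=L+1/\kappa$ we then have
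\begin{equation}\label{H2}
H^2=\kappa^2(1+L^2)(1+M^2)=1+\big(\kappa(1+L^2)+L\big)^2 .
\end{equation}
To a point $x$ we attach the following vectors, which depend continuously on $x$:
\[
z=\J_\B x,\quad b=x-z\in\B z,\quad c=\C z,\quad y=\J_\A(z-b-c),\quad a=z-b-c-y\in\A y.
\]
With $r:=\R x$ they satisfy
\begin{equation}\label{rel}
r=z-y=a+b+c,\qquad x-r=y+b,\qquad x-2r=y-a-c .
\end{equation}
Bars, stars and superscripts on $x$ carry over to these vectors. We call $\bar b\in\B\bar z$ a \emph{multiplier} of $\bar z$ if $-\bar b-\C\bar z\in\A\bar z$. Thus $\Omega$ consists of the sums $\bar z+\bar b$ of a solution and one of its multipliers, and $\Gamma=\J_\B(\Omega)$. For $\bar x\in\Omega$ let
\[
\sigma(x,\bar x):=\ip{r}{x-\tfrac{\delta}{2}r-\bar x}.
\]
Expanding the square gives, for every real $\lambda$,
\begin{equation}\label{fejer}
\|x-\lambda r-\bar x\|^2=\|x-\bar x\|^2-\lambda(\delta-\lambda)\|r\|^2-2\lambda\,\sigma(x,\bar x).
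\end{equation}
The next lemma collects known facts. The stepsize range $\gamma<4\vartheta$ is due to \cite{DP21,AT22}. A proof is included in the Appendix.

\begin{lemma}\label{lem-basic}
\begin{description}
\item[(a)] $\R$ is $(\delta/2)$-cocoercive, $\Omega$ is closed and convex, and for $\bar x\in\Omega$,
\begin{equation}\label{slack}
\sigma(x,\bar x)\ge\ip{a-\bar a}{y-\bar z}+\ip{b-\bar b}{z-\bar z}+\ell^{-1}\|c-\bar c-\tfrac{\ell}{2}r\|^2 .
\end{equation}
All three terms are nonnegative, and equality holds if $\ip{c-\bar c}{z-\bar z}=\ell^{-1}\|c-\bar c\|^2$.
\item[(b)] $\J_\B$ is affine on $\Omega$.
\item[(c)] If $\lambda_k\in[0,\delta]$ and $\sum_k\lambda_k(\delta-\lambda_k)=\infty$, then $x^k\to x^*\in\Omega$ and $y^k,z^k\to z^*\in\Gamma$. Moreover $\|x^k-x^*\|\le2d(x^k)$.
\end{description}
\end{lemma}

The following lemma uses the Br{\o}ndsted-Rockafellar argument for enlargements of monotone operators \cite{BSS99}.

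\begin{lemma}\label{lem-enl}
Let $\F$ be maximal monotone and metrically subregular at $(z^*,0)$ with constant $\kappa$. For $(v,w)$ near $(z^*,0)$ put $u=\J_{\kappa\F}(v+\kappa w)$ and $f=w+(v-u)/\kappa\in\F u$. If $\ip{f-w}{u-v}\ge-\varepsilon$, then $\dist(v,\Gamma)\le\kappa\|w\|+2\sqrt{\kappa\varepsilon}$.
\end{lemma}
\begin{proof}
The hypothesis says that $\|u-v\|^2\le\kappa\varepsilon$. Since $u\to z^*$ as $(v,w)\to(z^*,0)$, we have $\dist(v,\Gamma)\le\|u-v\|+\kappa\|f\|\le\kappa\|w\|+2\|u-v\|$.
\end{proof}

Fix $\gamma,\vartheta,L,\kappa$, a constant relaxation $\lambda\in(0,\delta)$, and a choice of one of $\A,\B$. The \emph{worst-case rate} $\rho_*$ is the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over all spaces, operators and starting points for which the chosen operator is $L$-Lipschitz continuous on $\mathbb{Z}$ and $\F$ is metrically subregular at $(z^*,0)$ with constant $\kappa$.

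\section{Linear convergence of the splitting algorithms}

We begin with the generalized PPA under an error bound for the reflected point. The result is then applied to the DRS algorithm. The third subsection treats three operators, and the last one dispenses with Lipschitz continuity.

\subsection{Generalized PPA under a reflected error bound}

In this subsection $\R$ is any firmly nonexpansive mapping with $\Omega=\R^{-1}(0)\neq\emptyset$, and $\delta=2$. Equivalently, $\R=\I-\J_{\mathcal S}$ for a maximal monotone $\mathcal S$, and $x^+=x-\lambda\R x$ is a step of the generalized PPA. Identity \eqref{fejer} holds, and $\sigma\ge0$. For $\lambda\in(0,2)$ define
\[
V(x):=\min_{p,q\in\Omega}\Big\{\|x-p\|^2-4\sigma(x,p)+2\|x-q\|^2+6\sigma(x,q)\Big\}+\frac{H^2}{2-\lambda}\|\R x\|^2 .
\]
By \eqref{fejer}, $\|x-p\|^2-4\sigma(x,p)=\|x-2\R x-p\|^2$. Hence $V(x)\ge2d(x)^2$.

\begin{theorem}\label{thm-PPA}
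Let $H\ge1$ and $\lambda\in[0,2]$. Suppose that $x$ and $r=\R x$ satisfy $d(x-2r)\le H\|r\|$, and let $x^+=x-\lambda r$. Then the following statements hold.
\begin{description}
\item[(a)] If $H\ge5$ and $\lambda\in(0,2)$, then $V(x^+)\le\rho(\lambda)^2V(x)$.
\item[(b)] If $\Omega$ is a singleton and $H^2\ge4-2\lambda$, then $d(x^+)\le\rho(\lambda)d(x)$.
\item[(c)] In all cases, $d(x^+)^2\le\big(1-\frac{\lambda(2-\lambda)}{H^2+4}\big)d(x)^2$.
\end{description}
\end{theorem}
\begin{proof}
(a) The minimum in $V(x)$ is attained at $p=\Pi_\Omega(x-2r)$ and $q=\Pi_\Omega(x+\frac32r)$. Put
\[
n=x-2r-p,\qquad e=p-q,\qquad \sigma_p=\sigma(x,p),\qquad\sigma_q=\sigma(x,q).
\]
Then $\|n\|\le H\|r\|$. Since $x+\frac32r-q=n+e+\frac72r$, the two projection inequalities give
\begin{equation}\label{proj}
\ip{n}{e}\ge0,\qquad \ip{n+e}{e}\le-\tfrac72\ip{r}{e}=\tfrac72(\sigma_p-\sigma_q).
\end{equation}
Moreover $\|x-q\|^2=\|n+e\|^2+4\sigma_q$ by \eqref{fejer}, so that
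\begin{equation}\label{Vx}
V(x)=\|n\|^2+2\|n+e\|^2+14\sigma_q+\frac{H^2}{2-\lambda}\|r\|^2 .
\end{equation}
Let $\xi=\R x^+-r$ and $\nu=-\lambda\ip{\xi}{r}-\|\xi\|^2$. Firm nonexpansiveness gives $\nu\ge0$. Direct expansion shows that, for every $\bar x\in\Omega$,
\begin{align*}
\|\R x^+\|^2-\|r\|^2&=-\frac{2-\lambda}{\lambda}\|\xi\|^2-\frac2\lambda\nu,\\
\sigma(x^+,\bar x)-\sigma(x,\bar x)&=\ip{\xi}{x-2r-\bar x}-\lambda\|r\|^2+\nu .
\end{align*}
We bound $V(x^+)$ by using the same $p$ and $q$. These two identities and \eqref{fejer} yield
\begin{align*}
V(x^+)-V(x)\le{}&-\lambda(8-3\lambda)\|r\|^2-2\lambda(\sigma_p+2\sigma_q)\\
&+2\ip{\xi}{n+3e}-\frac{H^2}{\lambda}\|\xi\|^2+\Big(2-\frac{2H^2}{\lambda(2-\lambda)}\Big)\nu .
\end{align*}
The coefficient of $\nu$ is nonpositive, and the two terms in $\xi$ add up to at most $\lambda H^{-2}\|n+3e\|^2$. Multiply by $H^2/\lambda$ and add $(2-\lambda)V(x)$, using \eqref{Vx}. This gives
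\begin{align*}
\frac{H^2}{\lambda}\big(V(x^+)-\rho(\lambda)^2V(x)\big)\le{}&(7-3\lambda)\big(\|n\|^2-H^2\|r\|^2\big)+(14-4\lambda)\ip{n}{e}\\
&+(13-2\lambda)\|e\|^2+14(2-\lambda)\sigma_q-2H^2(\sigma_p+2\sigma_q).
\end{align*}
By \eqref{proj} the right-hand side is at most
\[
14\ip{n+e}{e}+28\sigma_q-2H^2\sigma_p\le(49-2H^2)\sigma_p-21\sigma_q\le0 .
\]

\noindent(b) Let $\Omega=\{\bar x\}$ and $\sigma=\sigma(x,\bar x)$. By \eqref{fejer}, $d(x)^2=d(x-2r)^2+4\sigma\le H^2\|r\|^2+4\sigma$, and
\[
d(x)^2-d(x^+)^2=\lambda(2-\lambda)\|r\|^2+2\lambda\sigma\ge\frac{\lambda(2-\lambda)}{H^2}\big(H^2\|r\|^2+4\sigma\big).
\]

\noindent(c) Let $p=\Pi_\Omega(x-2r)$, $q=\Pi_\Omega(x)$ and $s=\ip{r}{x-q}\ge\|r\|^2$. Since $\ip{q-p}{x-q}\ge0$,
\[
d(x)^2-2s\le\ip{x-2r-p}{x-q}\le H\|r\|d(x)\le\tfrac12\big(H^2s+d(x)^2\big).
\]
Thus $d(x)^2\le(H^2+4)s$. Finally, $d(x^+)^2\le\|x^+-q\|^2\le d(x)^2-\lambda(2-\lambda)s$.
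\end{proof}

Part (b) is a one-step argument of the kind used in \cite{TY18,GY19}, where the solution is unique. For a general $\Omega$, the points $x$ and $x-2r$ have different projections. The function $V$ is designed to absorb this difference.

\subsection{Generalized Douglas-Rachford splitting algorithm}

Let $\C=0$, and let one of $\A,\B$ be single-valued and $L$-Lipschitz continuous on $\mathbb{Z}$. Then $\F$ is maximal monotone, $\Gamma$ is closed and convex, and each solution has exactly one multiplier. We first establish the reflected error bound, with $H$ as in \eqref{H}.

\begin{lemma}\label{lem-key}
Let $x^*\in\Omega$, and let $\F$ be metrically subregular at $(z^*,0)$ with constant $\kappa$. Then $d(x-2\R x)\le H\|\R x\|$ for all $x$ near $x^*$.
\end{lemma}
\begin{proof}
Let $\bar z=\Pi_\Gamma(y)$, and let $\bar x\in\Omega$ be the corresponding fixed point. By \eqref{rel}, $x-2r-\bar x=(y-\bar z)-(a-\bar a)$. Since $\A$ is monotone, it suffices to prove
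\begin{equation}\label{key}
\|y-\bar z\|^2+\|a-\bar a\|^2\le H^2\|r\|^2 .
\end{equation}

\noindent{\bf Case 1: $\B$ is Lipschitz continuous.} The vector $w=a+\B y=r-(\B z-\B y)$ belongs to $\F y$. Since $\ip{r}{\B z-\B y}\ge0$, we have $\|w\|\le\sqrt{1+L^2}\,\|r\|$. Hence
\begin{equation}\label{yB}
\|y-\bar z\|\le\kappa\|w\|\le\kappa\sqrt{1+L^2}\,\|r\| .
\end{equation}
Also $a-\bar a=w-(\B y-\B\bar z)$, so $\|a-\bar a\|\le(1+\kappa L)\|w\|=\kappa M\|w\|$. Now \eqref{key} follows from \eqref{H2}.

\smallskip
\noindent{\bf Case 2: $\A$ is Lipschitz continuous.} We apply subregularity at the auxiliary point $u=\J_\B(y+b)$, which tends to $z^*$ as $x\to x^*$. Put $g=z-u$ and $h=u-y$. Then $g+h=r$ and $b-h\in\B u$. Monotonicity of $\B$ at $z$ and $u$ gives $\ip{g}{h}\ge0$, so $\|g\|^2+\|h\|^2\le\|r\|^2$. The set $\F u$ contains $b-h+\A u=g+(\A u-\A y)$. Therefore
\begin{equation}\label{yA}
\|y-\bar z\|\le\|h\|+\kappa\big(\|g\|+L\|h\|\big)=\kappa\big(\|g\|+M\|h\|\big)\le\kappa\sqrt{1+M^2}\,\|r\| .
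\end{equation}
Since $\|a-\bar a\|\le L\|y-\bar z\|$, \eqref{key} again follows from \eqref{H2}.
\end{proof}

\begin{theorem}\label{thm-DRS}
Let $\C=0$ and let one of $\A,\B$ be $L$-Lipschitz continuous on $\mathbb{Z}$. Let $\{x^k\}$ be generated by \eqref{DY} with $\lambda_k\in[0,2]$ and $\sum_k\lambda_k(2-\lambda_k)=\infty$. Suppose that $\F$ is metrically subregular with constant $\kappa$ at $(z^*,0)$, where $z^*=\lim z^k$. Then there is $\bar k$ such that {\rm(a)--(d)} hold for all $k\ge\bar k$.
\begin{description}
\item[(a)] If $H\ge5$ and $\lambda_k\equiv\lambda$, then $\|x^k-x^*\|\le\sqrt{2V(x^{\bar k})}\;\rho(\lambda)^{k-\bar k}$.
\item[(b)] If $\B$ is the Lipschitz operator and all $\lambda_k\ge1$, then $d(x^{k+2})\le d(x^{\bar k})\prod_{j=\bar k}^{k-1}\rho(\lambda_j)$.
\item[(c)] If $\Gamma$ is a singleton and $H^2\ge4-2\lambda_k$, then $\|x^{k+1}-x^*\|\le\rho(\lambda_k)\|x^k-x^*\|$.
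\item[(d)] In all cases, $d(x^{k+1})^2\le\big(1-\frac{\lambda_k(2-\lambda_k)}{H^2+4}\big)d(x^k)^2$.
\item[(e)] For all $\gamma,L,\kappa$ and either choice of the Lipschitz operator, there is a linear problem in $\mathbb{R}^2$ for which $\|x^{k+1}-x^*\|=\rho(\lambda_k)\|x^k-x^*\|$ for all $k$ and all $x^0$.
\end{description}
In particular, $\rho_*=\rho(\lambda)$ if $H\ge5$, or if $\B$ is the Lipschitz operator and $\lambda\ge1$.
\end{theorem}
\begin{proof}
Choose $\bar k$ so that Lemma \ref{lem-key} applies to $x^k$ for all $k\ge\bar k$. Parts (a), (c) and (d) follow from Theorem \ref{thm-PPA} and Lemma \ref{lem-basic}(c). Part (e) is Example \ref{ex-DRS}. It remains to prove (b).

Fix $k\ge\bar k$ and omit the index $k$ from $x,z,b,y,r,\lambda$. Let $\bar z=\Pi_\Gamma(y)$, let $\bar x\in\Omega$ correspond to $\bar z$, and write $\sigma_j=\sigma(x^j,\bar x)$. Put $g=(z-z^{k+1})/\lambda$ and $h=(b-b^{k+1})/\lambda$. Then $g+h=r$, $\ip gh\ge0$ and $\|h\|\le L\|g\|$. Consequently
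\[
\|g\|^2+\|h\|^2\le\|r\|^2,\qquad \|h\|\le t:=L\|r\|/\sqrt{1+L^2}.
\]
Let $P_j=(z^j-\bar z,\,b^j-\bar b)$ and
\[
(u,v):=(z-g-\bar z,\;b-h-\bar b)=(1-\lambda^{-1})P_k+\lambda^{-1}P_{k+1}.
\]
Since $P_k-P_{k+1}=\lambda(g,h)$, every quadratic form $Q$ on $\mathbb{Z}\times\mathbb{Z}$ satisfies
\[
Q(u,v)=(1-\lambda^{-1})Q(P_k)+\lambda^{-1}Q(P_{k+1})-(\lambda-1)Q(g,h).
\]
We apply this to $Q(u,v)=\|v\|^2-L^2\|u\|^2$, which is nonpositive at $P_k$, $P_{k+1}$ and $(g,h)$, and to $Q(u,v)=\ip uv$. Using $0\le\lambda-1\le1$ and \eqref{slack}, we get
\begin{align*}
\|v\|^2-L^2\|u\|^2&\le L^2\|g\|^2-\|h\|^2\le(1+L^2)\big(t^2-\|h\|^2\big),\\
\ip uv&\le(1-\lambda^{-1})\sigma_k+\lambda^{-1}\sigma_{k+1}.
\end{align*}
Now $u=y-\bar z+h$, so \eqref{yB} gives $\|u\|\le m+\|h\|$ with $m=\kappa\sqrt{1+L^2}\,\|r\|$. By \eqref{H2},
\[
\|u\|^2+\|v\|^2\le(1+L^2)\big(m^2+2m\|h\|+t^2\big)\le(1+L^2)(m+t)^2=(H^2-1)\|r\|^2 .
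\]
Since $u+v=x-r-\bar x$, identity \eqref{fejer} gives $\|x-\bar x\|^2=\|u+v\|^2+\|r\|^2+2\sigma_k$. As $2-\lambda^{-1}\le\lambda$ and $\lambda^{-1}\le1\le\lambda_{k+1}$, we arrive at
\[
\|x^k-\bar x\|^2\le H^2\|r^k\|^2+2\lambda_k\sigma_k+2\lambda_{k+1}\sigma_{k+1}.
\]
Let $\tau_j=\lambda_j(2-\lambda_j)$. Two further applications of \eqref{fejer} turn this into
\[
\Phi_k:=d(x^{k+2})^2+\tau_k\|r^k\|^2+\tau_{k+1}\|r^{k+1}\|^2\le H^2\|r^k\|^2 .
\]
By \eqref{fejer} we also have $d(x^{j+1})^2+\tau_j\|r^j\|^2\le d(x^j)^2$ for all $j$. Hence
\[
\Phi_{k+1}\le\Phi_k-\tau_k\|r^k\|^2\le\rho(\lambda_k)^2\Phi_k,\qquad d(x^{k+2})^2\le\Phi_k\le d(x^k)^2 .
\]
This proves (b).
\end{proof}

\begin{remark}\rm
The Cauchy-Schwarz inequality gives $H\ge1+2\kappa L$, so (a) covers every $\gamma$ and $\lambda$ when $\kappa L\ge2$. For $L>0$, equality holds only at $\gamma=1/\sqrt{L(L+1/\kappa)}$. By (e), no choice of $(\gamma,\lambda)$ guarantees a rate below
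\[
\sqrt{1-(1+2\kappa L)^{-2}} .
\]
This stepsize with $\lambda=1$ achieves that rate if $\B$ is the Lipschitz operator or $\kappa L\ge2$.
\end{remark}

In place of $H$, the bounds of \cite[Theorem 3.3]{SP15} contain
\[
2+\sqrt{1+\gamma^2L^2}\,\Big(1+\frac\kappa\gamma+\kappa L\Big)\qquad\text{or}\qquad(1+\gamma L)\Big(1+\frac\kappa\gamma\sqrt{1+\gamma^2L^2}\Big),
\]
according to whether $\A$ or $\B$ is Lipschitz continuous. Both exceed $H$ for all parameters. At the optimal stepsize, the resulting iteration bounds are asymptotically twice ours as $\kappa L\to\infty$. For $L=0$, $\rho(\lambda)$ is the factor found in \cite{TY18,GY19}. Some restriction on the parameters is unavoidable: an example in \cite{GY19}, namely $\A=\I/\kappa$ and $\B=0$, converges more slowly than $\rho(\lambda)$ when $H^2<2-\lambda$.

\subsection{Davis-Yin three-operator splitting algorithm}

We now allow $\C\ne0$. The number $H$ still governs the rate, up to terms of lower order.

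\begin{theorem}\label{thm-DY}
Let $0<\gamma<4\vartheta<\infty$, and let one of $\A,\B$ be $L$-Lipschitz continuous on $\mathbb{Z}$.
\begin{description}
\item[(a)] Let $\lambda_k\in[0,\delta]$ with $\sum_k\lambda_k(\delta-\lambda_k)=\infty$, and let $\F$ be metrically subregular with constant $\kappa$ at $(z^*,0)$, where $z^*=\lim z^k$. Then for all large $k$,
\[
d(x^{k+1})^2\le\Big(1-\frac{\lambda_k(\delta-\lambda_k)}{\widehat H^2}\Big)d(x^k)^2,\qquad \widehat H:=H+2+\sqrt{\ell(H+1)} .
\]
\item[(b)] For fixed $\gamma,\vartheta,L$ and $\lambda\in(0,\delta)$, and for either choice of the Lipschitz operator,
\[
1-\rho_*^2=\frac{\lambda(\delta-\lambda)\,\gamma^2}{\kappa^2(1+\gamma^2L^2)^2}\,\big(1+O(\kappa^{-1/2})\big)\qquad\text{as }\kappa\to\infty .
\]
\end{description}
\end{theorem}
\begin{proof}
(a) In view of \eqref{fejer}, it suffices to show that $d(x)\le\widehat H\|r\|$ for $x$ near $x^*$. We may assume $r\ne0$. As before, let $\bar z=\Pi_\Gamma(y)$ and let $\bar x\in\Omega$ correspond to $\bar z$.

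\smallskip
\noindent{\bf Case 1: $\B$ is Lipschitz continuous.} Put $w=a+\B y+c=r-(\B z-\B y)$, so that $\|w\|\le\sqrt{1+L^2}\,\|r\|$. For every $u$, cocoercivity gives
\begin{equation}\label{coco}
\ip{\C u-c}{u-y}\ge\ell^{-1}\|\C u-c\|^2+\ip{\C u-c}{r}\ge-\tfrac\ell4\|r\|^2
\end{equation}
(for this use of cocoercivity see \cite{S14}). Since $\A+\B$ is monotone, it follows that $\ip{f-w}{u-y}\ge-\frac\ell4\|r\|^2$ for all $(u,f)\in\gph\F$. Lemma \ref{lem-enl} yields
\[
\|y-\bar z\|\le\kappa\|w\|+\sqrt{\kappa\ell}\,\|r\|.
\]
Let $e=a+c-\bar a-\bar c=w-(\B y-\B\bar z)$. Then $\|e\|\le\kappa M\|w\|+L\sqrt{\kappa\ell}\,\|r\|$. By the triangle inequality in $\mathbb{R}^2$ and the bound $\kappa(1+L^2)\le H$,
\[
\big(\|y-\bar z\|^2+\|e\|^2\big)^{1/2}\le\big(H+\sqrt{\ell H}\big)\|r\| .
\]
Monotonicity of $\A$ and \eqref{coco} with $u=\bar z$ give $\ip{e}{y-\bar z}\ge-\frac\ell4\|r\|^2$. Since $x-2r-\bar x=y-\bar z-e$,
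\[
\|x-2r-\bar x\|^2\le\Big[\big(H+\sqrt{\ell H}\big)^2+\frac\ell2\Big]\|r\|^2\le\big(H+\sqrt{\ell(H+1)}\big)^2\|r\|^2 .
\]
Hence $\|x-\bar x\|\le\widehat H\|r\|$.

\smallskip
\noindent{\bf Case 2: $\A$ is Lipschitz continuous.} The proof of \eqref{yA} applies with the maximal monotone operator $\B+\C$ and the vector $b+c$ in place of $\B$ and $b$. So \eqref{key} holds, and $\|(y-\bar z)-(a-\bar a)\|\le H\|r\|$. By \eqref{rel},
\[
x-\delta r-\bar x=(y-\bar z)-(a-\bar a)-\big(c-\bar c-\tfrac\ell2r\big).
\]
Let $s=\|x-\frac\delta2r-\bar x\|/\|r\|$. By \eqref{slack}, $\|c-\bar c-\frac\ell2r\|^2\le\ell\,\sigma(x,\bar x)\le\ell s\|r\|^2$. Therefore $s\le H+\frac\delta2+\sqrt{\ell s}$. Since $\frac\delta2+\frac\ell4=1$, this means $(\sqrt s-\frac12\sqrt\ell)^2\le H+1$. Thus $s\le H+1+\sqrt{\ell(H+1)}+\frac\ell4$, and $\|x-\bar x\|\le(s+\frac\delta2)\|r\|\le\widehat H\|r\|$.

\medskip
\noindent(b) By \eqref{H2}, $\widehat H=\kappa(1+L^2)+O(\sqrt\kappa)$. So part (a) and Lemma \ref{lem-basic}(c) give the lower bound on $1-\rho_*^2$. The upper bound is Example \ref{ex-DY}.
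\end{proof}

The proof of \cite[Theorem 3.5]{SP15} requires $\gamma<2\vartheta$. In place of our leading coefficient $1+\gamma^2L^2$, it yields $(1+\gamma L)(\ell+\sqrt{1+\gamma^2L^2})$ when $\A$ is Lipschitz continuous and $(1+\gamma L)^2$ when $\B$ is. For $\gamma L=\ell=1$ and large $\kappa$, the corresponding iteration bounds are about $5.8$ and $4$ times the optimal one. For small $\kappa$, or for $\B=0$, the bounds of \cite{SP15} can be better than (a) in the lower-order terms. The leading term in (b) is largest when $\gamma^2L^2+\gamma/(2\vartheta)=1$ and $\lambda=\delta/2$, where it equals $\gamma^2/(4\kappa^2)$.

\subsection{Necessary and sufficient conditions for linear convergence}

From now on both $\A$ and $\B$ may be set-valued. Let $z^*\in\Gamma$ have the multiplier $b^*$, and put $a^*=-b^*-\C z^*$ and $x^*=z^*+\gamma b^*$.

\begin{definition}
The pair $(\A,\B)$ is jointly calm at $(z^*,b^*)$ if there is $\Lambda>0$ such that
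\begin{equation}\label{calm}
\|a'-\bar a\|+\|b'-\bar b\|\le\Lambda\big(\|v-\bar z\|+\|u-\bar z\|+\|a'+b'-\bar a-\bar b\|\big)
\end{equation}
for all $(v,a')\in\gph\A$ near $(z^*,a^*)$, all $(u,b')\in\gph\B$ near $(z^*,b^*)$, and all solution-multiplier pairs $(\bar z,\bar b)$ near $(z^*,b^*)$, where $\bar a=-\bar b-\C\bar z$.
\end{definition}

By the triangle inequality, this holds if $\A$ or $\B$ is Lipschitz continuous near $z^*$. Example \ref{ex-calm} gives a class in which both operators are set-valued. The condition is modeled on the strict constraint qualifications under which multipliers of conic programs are unique and calm \cite{DSZ17}. For related work on the linear convergence of ADMM, see \cite{YZZ20}. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem-calm}
Let $(\A,\B)$ be jointly calm at $(z^*,b^*)$. Then every solution has exactly one multiplier, and $\F$ is maximal monotone. Moreover, if $u_j\to z^*$, $a_j\in\A u_j$, $b_j\in\B u_j$ and $a_j+b_j+\C u_j\to0$, then $(a_j,b_j)\to(a^*,b^*)$.
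\end{lemma}

\begin{theorem}\label{thm-iff}
For $0<\gamma<4\vartheta$ and $\lambda\in(0,\delta)$, the following statements are equivalent.
\begin{description}
\item[(a)] $\F$ is metrically subregular at $(z^*,0)$ and $(\A,\B)$ is jointly calm at $(z^*,b^*)$.
\item[(b)] Every solution has exactly one multiplier, and $\R$ is metrically subregular at $(x^*,0)$.
\item[(c)] Every solution has exactly one multiplier, and there is $\varrho<1$ such that $d(x-\lambda\R x)\le\varrho\,d(x)$ for all $x$ near $x^*$.
\end{description}
\end{theorem}
\begin{proof}
The equivalence of (b) and (c) is standard \cite{LTT20,AZ25}. One direction follows from \eqref{fejer}, and the other from $(1-\varrho)d(x)\le\lambda\|\R x\|$.

\smallskip
\noindent(a)$\Rightarrow$(b). Uniqueness of multipliers is part of Lemma \ref{lem-calm}. For $x$ near $x^*$, let $\bar z=\Pi_\Gamma(z)$, with multiplier $\bar b$, and put $D=\|z-\bar z\|+\|r\|$. Let $u=\J_{\kappa\F}(z+\kappa r)$ and $f=r+(z-u)/\kappa$. Write $f=a'+b'+\C u$ with $a'\in\A u$ and $b'\in\B u$. By Lemma \ref{lem-calm}, $(\bar a,\bar b)$ and $(a',b')$ tend to $(a^*,b^*)$ as $x\to x^*$, so \eqref{calm} is applicable.

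Firm nonexpansiveness of $\J_{\kappa\F}$ gives $\|u-\bar z\|^2+\kappa^2\|f\|^2\le\|z+\kappa r-\bar z\|^2$. Hence $\|u-\bar z\|$, $\|f\|$ and $\|y-\bar z\|$ are $O(D)$. So are the norms of
\[
a+b-\bar a-\bar b=r-(\C z-\C\bar z)\qquad\text{and}\qquad a'+b'-\bar a-\bar b=f-(\C u-\C\bar z).
\]
Apply \eqref{calm} to $(y,a),(z,b)$ and to $(u,a'),(u,b')$. This gives a constant $K$, independent of $x$, such that
\[
\|a-\bar a\|+\|b-\bar b\|+\|a'-\bar a\|\le KD .
\]
Monotonicity of $\B+\C$ and then of $\A$ yields
\[
\ip{f-r}{u-z}\ge\ip{a'-a}{u-y-r}\ge-\ip{a'-a}{r}\ge-KD\|r\| .
\]
By Lemma \ref{lem-enl}, $D\le(1+\kappa)\|r\|+2\sqrt{\kappa KD\|r\|}$, and hence $D\le(2+2\kappa+4\kappa K)\|r\|$. Since $d(x)\le\|z-\bar z\|+\|b-\bar b\|\le(1+K)D$, the mapping $\R$ is metrically subregular.

\smallskip
\noindent(b)$\Rightarrow$(a). Let $\kappa'$ be a subregularity constant of $\R$. The mapping $\J_\B$ is affine and injective on the convex set $\Omega$, and hence extends to an injective affine map on its affine hull. So there is $K'$ with $\|p-q\|\le K'\|\J_\B p-\J_\B q\|$ for all $p,q\in\Omega$.

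Take $(v,a')$, $(u,b')$ and $(\bar z,\bar b)$ as in \eqref{calm}, and let $\Delta$ be the sum in parentheses there. For $x=u+b'$ we have $z=u$ and $y=\J_\A(u-b'-\C u)$, while $v=\J_\A(v+a')$. Hence
\begin{equation}\label{res}
\|\R x\|\le\|u-v\|+\|v-y\|\le2\|u-v\|+\|a'+b'+\C u\|\le(2+\ell)\Delta .
\end{equation}
With $\bar x=\bar z+\bar b$, nonexpansiveness of $\J_\B$ and $\I-\J_\B$ gives
\[
\|b'-\bar b\|\le\|x-\bar x\|\le d(x)+\|\Pi_\Omega(x)-\bar x\|\le d(x)+K'\big(d(x)+\|u-\bar z\|\big).
\]
This is $O(\Delta)$, because $d(x)\le\kappa'\|\R x\|$. Since $\|a'-\bar a\|\le\|b'-\bar b\|+\Delta$, the pair is jointly calm.

Now let $f=a'+b'+\C u\in\F u$, with $u$ near $z^*$. By Lemma \ref{lem-calm}, there is $\varepsilon>0$ such that $x=u+b'$ lies in the neighborhood where $\R$ is subregular whenever $\|f\|\le\varepsilon$ and $\|u-z^*\|\le\varepsilon$. In that case the second inequality in \eqref{res}, with $v=u$, gives $\dist(u,\Gamma)\le d(x)\le\kappa'\|f\|$. If $\|f\|>\varepsilon$, the bound $\dist(u,\Gamma)\le\kappa'\|f\|$ is trivial for $\|u-z^*\|\le\kappa'\varepsilon$.
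\end{proof}

Statement (a) does not involve $\gamma$ or $\lambda$. It guarantees linear convergence of every sequence \eqref{DY} with $\lambda_k\equiv\lambda$ that tends to $x^*$, and it cannot be weakened among problems with unique multipliers.

Suppose that $\C=0$, and let $\mathcal S_{\gamma,\A,\B}$ be the splitting operator of \cite{EB92}. Its graph is $\{(x-\R x,\R x):x\in\mathbb{Z}\}$, and as observed in \cite{SP15} it is metrically subregular at $(x^*,0)$ if and only if $\R$ is. Theorem \ref{thm-iff} therefore answers the question raised in \cite[Section 3.5]{SP15}: \emph{if $\A$ or $\B$ is Lipschitz continuous, metric subregularity of $\mathcal S_{\gamma,\A,\B}$ at $(x^*,0)$ is equivalent to that of $\F$ at $(z^*,0)$.}

\section{Toy examples}

The first two examples provide the lower bounds used above, and the last two concern joint calmness. We again take $\gamma=1$.

\begin{example}\label{ex-DRS}\rm
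Identify $\mathbb{R}^2$ with $\mathbb{C}$, and let $\C=0$. Let one of $\A,\B$ be multiplication by $iL$ and the other multiplication by $-iM$, where $M=L+1/\kappa$. Both are skew, hence maximal monotone, and $|\F u|=|u|/\kappa$. In either order,
\[
\I-2\R=(2\J_\A-\I)(2\J_\B-\I)=\frac{1-iL}{1+iL}\cdot\frac{1+iM}{1-iM}=e^{2i\theta}.
\]
Thus $x^{k+1}=(1-\frac{\lambda_k}2+\frac{\lambda_k}2e^{2i\theta})x^k$. The squared modulus of this factor is $1-\lambda_k(2-\lambda_k)\sin^2\theta=\rho(\lambda_k)^2$. For $L=0$ this is the example used in \cite{TY18,GY19}.
\end{example}

\begin{example}\label{ex-DY}\rm
Identify $\mathbb{R}^4$ with the quaternions, and let a quaternion $q$ act by left multiplication. Then $\ip{qv}{v}={\rm Re}(q)|v|^2$ and $|qv|=|q||v|$. With $\mu=1/\kappa$, define
\[
P=\frac{\ell\mu}{2}(1-L\mathbf{i})^{-1}\mathbf{j},\qquad \C=(\ell^{-1}+P^{-1})^{-1},\qquad \F=\mu\mathbf{j}+{\rm Re}\,\C,\qquad E=\F-\C .
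\]
The quaternion $P$ is a multiple of $\mathbf{j}+L\mathbf{k}$, so ${\rm Re}\,\C=|\C|^2/\ell$. Hence $\C$ is $\ell^{-1}$-cocoercive, with equality for every pair of points. Take
\[
(\A,\B)=(E-L\mathbf{i},\;L\mathbf{i})\qquad\text{or}\qquad(\A,\B)=(-L\mathbf{i},\;E+L\mathbf{i}).
\]
Since ${\rm Re}\,E=0$, both operators are skew. One of them is $L$-Lipschitz continuous, and $\A+\B+\C=\F$. As $|\F|\ge\mu$, the operator $\F$ is subregular with constant $\kappa$, and $\Omega=\{0\}$.

From $r=\A y+\B z+\C z=\F z-\A r$ we get $z=\F^{-1}(1+\A)r$. As $\mu\to0$, we have $\C=P+O(\mu^2)$, $E=O(\mu)$ and $\F^{-1}=(\mu\mathbf{j})^{-1}+O(1)$. Therefore
\[
c=\C\F^{-1}(1+\A)r=\big(\tfrac\ell2+O(\mu)\big)r,\qquad |x|=\frac{|1+\B|\,|1+\A|}{|\F|}\,|r|=\big(\kappa(1+L^2)+O(1)\big)|r| .
\]
Equality holds in \eqref{slack}, so $\sigma(x,0)=\ell^{-1}|c-\frac\ell2r|^2=O(\mu^2)|r|^2$. The mapping $\I-\lambda\R$ is a left multiplication, so $|x^{k+1}|=\varrho|x^k|$ with $\varrho$ independent of $k$ and $x^0$. By \eqref{fejer},
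\[
1-\varrho^2=\frac{\lambda(\delta-\lambda)}{\kappa^2(1+L^2)^2}\big(1+O(\kappa^{-1})\big).
\]
Since $\rho_*\ge\varrho$, this completes the proof of Theorem \ref{thm-DY}(b).
\end{example}

\begin{example}\label{ex-calm}\rm
Let $\A=\mathcal G+N_X$ and $\B=N_Y$, where $\mathcal G$ is monotone and Lipschitz continuous and $N_X,N_Y$ are normal cone operators. Suppose that $X$ and $Y$ are defined by finitely many convex $C^2$ inequalities $g_i\le0$, and that the gradients of all constraints active at $z^*$ are linearly independent. In \eqref{calm}, expand the normal vectors in these gradients. The coefficients are bounded, so
\[
a'-\bar a=\sum_{i\in I_X}t_i\nabla g_i(\bar z)+O(\|v-\bar z\|),\qquad b'-\bar b=\sum_{i\in I_Y}t_i\nabla g_i(\bar z)+O(\|u-\bar z\|),
\]
where $I_X,I_Y$ are the active index sets at $z^*$. Adding these relations and using uniform linear independence near $z^*$ bounds each $|t_i|$ by a multiple of the right-hand side of \eqref{calm}. So the pair is jointly calm. If both index sets are nonempty, neither operator is single-valued at $z^*$, and the theorems of \cite{SP15} do not apply.
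\end{example}

\begin{example}\rm
Joint calmness cannot simply be omitted. On $\mathbb{R}$, let $\A t=\B t={\rm sign}(t)\sqrt{|t|}$ and $\C=0$. Then $\Omega=\{0\}$, and $\F$ is metrically subregular at $(0,0)$ with every constant. However, $|z|\le x^2$ and $|y|\le(2z-x)^2\le x^2$, so $|\R x|\le2x^2$. For small $x^0\neq0$ it follows that $x^{k+1}/x^k\to1$, and the convergence is sublinear.
\end{example}

\section{Conclusion}

Under the hypotheses of Shen and Pan, we have found the exact worst-case rate of the generalized DRS algorithm for $H\ge5$, and for every $H$ when $\B$ is Lipschitz continuous and $\lambda\ge1$. We have also found the leading term of the worst-case rate of the Davis-Yin method. For problems with unique multipliers, linear convergence is characterized by metric subregularity and joint calmness. Two cases remain open. For the other DRS parameters we show only that $\lambda(2-\lambda)/(1-\rho_*^2)$ lies in $[H^2,H^2+4]$, and for $\C\ne0$ we do not determine the lower-order terms of the rate.

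\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem-basic}:} (a) Let $\Delta$ denote differences between the vectors attached to two points. By \eqref{rel},
\[
\ip{\Delta r}{\Delta x-\Delta r}=\ip{\Delta a+\Delta b+\Delta c}{\Delta y}+\ip{\Delta z-\Delta y}{\Delta b}=\ip{\Delta a}{\Delta y}+\ip{\Delta b}{\Delta z}+\ip{\Delta c}{\Delta y}.
\]
Cocoercivity gives
\[
\ip{\Delta c}{\Delta y}=\ip{\Delta c}{\Delta z}-\ip{\Delta c}{\Delta r}\ge\ell^{-1}\|\Delta c-\tfrac\ell2\Delta r\|^2-\tfrac\ell4\|\Delta r\|^2 .
\]
Together these prove \eqref{slack}, its equality case, and the cocoercivity of $\R$. Thus $\I-\delta\R$ is nonexpansive, and its fixed-point set $\Omega$ is closed and convex.

(b) For two points of $\Omega$, \eqref{slack} forces $\ip{\Delta b}{\Delta z}=0$, so $\|\Delta z-\Delta b\|=\|\Delta x\|$. Hence $2\J_\B-\I$ is an isometry on the convex set $\Omega$, and is therefore affine on it.

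(c) Convergence follows from the Krasnosel'ski\u{\i}-Mann theorem \cite[Section 5.2]{BC17}, applied to $\I-\delta\R$ with parameters $\lambda_k/\delta$. For $q=\Pi_\Omega(x^k)$, \eqref{fejer} gives $\|x^*-q\|\le\|x^k-q\|$, whence $\|x^k-x^*\|\le2d(x^k)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem-calm}:} If two points of $\Omega$ near $x^*$ have the same image under $\J_\B$, then the right-hand side of \eqref{calm} vanishes for them, so they coincide. Since $\J_\B$ is affine on $\Omega$, a homothety with center $x^*$ extends this injectivity to all of $\Omega$. So multipliers are unique.

Next, suppose that a vector $n$ satisfies
\begin{equation}\label{sep}
\ip{n}{u-z^*}\le0\le\ip{n}{v-z^*}\qquad\text{for all }u\in{\rm dom}\,\B,\ v\in{\rm dom}\,\A .
\end{equation}
By maximality, $b^*+n\in\B z^*$ and $a^*-n\in\A z^*$. Thus $b^*+n$ is a multiplier of $z^*$, and $n=0$. The two domains are nearly convex \cite[Theorem 12.41]{RW98}, contain $z^*$, and cannot be separated by a hyperplane. Hence their relative interiors meet. A sum of two maximal monotone operators with this property is maximal monotone \cite[Corollary 12.44]{RW98}. This applies to $\A+\B$, and then to $(\A+\B)+\C$.

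Finally, let $u_j,a_j,b_j$ be as in the statement. If $\{b_j\}$ were unbounded, then along a subsequence we would have $\|b_j\|\to\infty$, $b_j/\|b_j\|\to n\neq0$ and $a_j/\|b_j\|\to-n$. Dividing the monotonicity inequalities for $\B$ and $\A$ by $\|b_j\|$ and passing to the limit would give \eqref{sep}, a contradiction. So $\{b_j\}$ is bounded. Since the graphs are closed, each cluster point is a multiplier of $z^*$ and thus equals $b^*$. Hence $b_j\to b^*$ and $a_j\to a^*$. \hfill$\Box$

\end{document}
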